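# Random Proof Search in Implicational Logic: Success Probabilities Are Inapproximable at Rank 3 and Take Every Left-C.E. Value in [0,1] at Rank 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution space of a sequent of intuitionistic implicational logic, introduced by Espírito Santo, Matthes and Pinto, superimposes all finite and infinite results of bottom-up proof search. Choosing uniformly among the applicable hypotheses at every choice point turns it into a random process. We study the probability $\pi(\sigma)$ that this process ends with a proof of $\sigma$. For sequents of rank at most 2, and at every rank if repeated hypotheses are counted once, the success probability is an algebraic number that can be computed. We show that rank 3 is the exact threshold at which computing $\pi$ becomes impossible. For any rational $0<\varepsilon<1$, no algorithm distinguishes the rank-3 sequents with $\pi=1$ from those with $\pi\le\varepsilon$. At rank 4 we determine all possible values. There is one sequent from which every left-computably-enumerable (left-c.e.) real in $(0,1]$ is obtained as a success probability, merely by adding copies of hypotheses it already contains. Hence the success probabilities of implicational formulas are exactly the left-c.e. reals in $[0,1]$, and almost-sure success is $\Pi^0_2$-complete, already at rank 4.

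## 1 Introduction

Knowing that a formula has a proof says little about whether a search will find one. A search may also follow an infinite path on which every step is locally correct. Espírito Santo, Matthes and Pinto [1] collect all these possibilities, for a sequent $\sigma$ of implicational logic, in one coinductive lambda-term $\mathcal S(\sigma)$, the *full solution space*. They show that it has a finite description, provided that cycles are recognized up to *decontraction*, the operation that accounts for extra copies of available hypotheses. Inhabitation, counting and several notions of finiteness can be settled by analysing this description [2, 3]. An account of algorithmic control is left in [1] as future work.

We consider the simplest control that treats all alternatives alike: at every choice point, pick one at random. Let $\pi(\sigma)$ be the probability of obtaining a proof. It measures the share of the proofs in the solution space. Since the logic is decidable and the space is finitely described, one would expect to be able to compute it.

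This is so as long as multiplicities of hypotheses stay bounded or are ignored. Classical facts on branching processes give a computable algebraic number at rank at most 2. They do so at every rank under the total discharge convention, which identifies equal hypotheses (Theorem 1). Our two main results show what happens otherwise.

1. **Rank 3 is undecidable, with a gap** (Theorem 2). From a two-counter machine and a rational $0<\varepsilon<1$ we compute a sequent of rank 3. It has $\pi=1$ if the machine halts, and $\pi\le\varepsilon$ if it does not.
2. **One sequent of rank 4 is universal** (Theorem 3). By repeating its hypotheses we obtain every left-c.e. real in $(0,1]$ exactly. In particular, some propositional formula is proved by random search with probability equal to Chaitin's $\Omega$.

In both constructions every atomic goal is posed with the same *set* of formulas as hypotheses. All the computation is carried by their multiplicities, that is, by decontraction.

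The difficulty is that a search can neither discard hypotheses nor count them. At rank 3 it cannot even sample them and continue with the result, because the only new hypotheses are atoms, and choosing an atom closes the branch. We therefore make the search a nearly critical branching process. After a change of measure, its branches behave like a Markov chain that does observe the multiplicities, and this chain can simulate a counter machine. At rank 4 the chain can be run directly. The task there is to compensate exactly for its errors.

Section 2 fixes the background and Section 3 defines random search. Section 4 develops the simulation used in both main results. Sections 5 and 6 treat ranks 3 and 4. Section 7 discusses related work and open questions.

## 2 Background

### 2.1 Solution spaces and decontraction

Every implicational formula has the form $A_1\supset\cdots\supset A_k\supset p$, written $\vec A\supset p$, where the atom $p$ is its *target*. Its *rank* is $0$ if $k=0$, and $1+\max_i\operatorname{rank}(A_i)$ otherwise. A context $\Gamma$ is a finite set of declarations $x:A$ with distinct variables. Different variables may declare the same formula. The rank of the sequent $x_1:C_1,\dots,x_n:C_n\Rightarrow A$ is that of $C_1\supset\cdots\supset C_n\supset A$. Proofs are $\eta$-long $\beta$-normal terms.

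The full solution space [1] is defined corecursively by

$$\mathcal S(\Gamma\Rightarrow\vec A\supset p)=\lambda\vec x:\vec A.\sum_{(y:\vec B\supset p)\in\Delta}y\langle\mathcal S(\Delta\Rightarrow B_j)\rangle_j,\qquad\Delta=\Gamma,\vec x:\vec A.\tag{1}$$

A *solution* is obtained by selecting one summand in every sum that is reached. The finite solutions are the proofs.

We write $\sigma\le\sigma'$, and call $\sigma'$ an *inessential extension* of $\sigma$, if it only adds declarations of formulas already declared in $\sigma$. In that case $\mathcal S(\sigma')$ is the decontraction $[\sigma'/\sigma]\mathcal S(\sigma)$ [1]. Our proofs use only equation (1).

### 2.2 Counter machines and left-c.e. reals

A *counter machine* has finitely many states, some of them final, and $\kappa$ counters, initially zero. A step inspects the state and which counters are zero. It then changes the state and adds $-1$, $0$ or $1$ to each counter, never decrementing a counter found to be zero. Halting is undecidable for $\kappa=2$ [4].

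A real is *left-c.e.* if it is the supremum of a computable sequence of rationals. Take a standard numbering of the computably enumerable (c.e.) sets of rationals in $[0,1]$. Let $r_{e,i}$ be the largest of $0$ and the elements of the $e$-th set enumerated in $i$ steps, and put $\rho_e=\sup_i r_{e,i}$. The $\rho_e$ are all the left-c.e. reals in $[0,1]$.

We use Kleene's recursion theorem with padding [5]. Given a total computable function $f$ and a bound $n_0$, one can compute $n\ge n_0$ such that the sets numbered $n$ and $f(n)$ coincide.

## 3 Random search in solution spaces

**Definition 1 (Success probability).** *Random search* for $\sigma$ starts at the root of $\mathcal S(\sigma)$. At every sum it reaches, it selects one summand uniformly and continues independently in all arguments of that summand. It *succeeds* if it meets no empty sum and builds a finite term. The probability of success is $\pi(\sigma)$.

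Moving the context into the formula does not change $\pi$. Our results on sequents are therefore also results on formulas.

**Example 1.** Consider $((p\supset p)\supset p)\supset(q\supset p)\supset p$, of rank 3. After $k$ uses of the first hypothesis, the goal $p$ has $k+2$ alternatives. Of these, $k$ finish the proof, one continues, and one leads to the empty sum for $q$. This stage is reached with probability $1/(k+1)!$. Hence $\pi=1-\sum_{k\ge0}1/(k+2)!=3-\mathrm e$.

**Lemma 1.** *The real $\pi(\sigma)$ is left-c.e., uniformly in $\sigma$. It is positive iff $\sigma$ is provable.*

*Proof.* The proofs of $\sigma$ can be enumerated. Each is produced with a computable positive rational probability, and $\pi(\sigma)$ is the sum of these probabilities. ∎

For comparison, let $\pi^{\rm td}(\sigma)$ be the success probability when the search chooses uniformly among the distinct applicable *formulas*, and then takes any variable declaring the chosen one. In Example 1 it is $1/4$.

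**Theorem 1 (The tame cases).** *The numbers $\pi^{\rm td}(\sigma)$ for arbitrary $\sigma$, and $\pi(\sigma)$ for $\sigma$ of rank at most 2, are algebraic. Their comparison with a given rational is decidable.*

*Proof.* For $\pi^{\rm td}$, the behaviour at a goal depends only on its atom and on the set of declared formulas, all of which are subformulas of $\sigma$. At rank at most 2, the context does not change after the initial abstractions. In both cases there are finitely many kinds of goal.

Replace each sum in (1) by the appropriate average, with value $0$ if it is empty, and each tuple by a product. This gives a finite monotone polynomial system over $\mathbb Q$. Its $k$-th iterate from $0$ gives the probabilities of success within depth $k$. So the success probabilities form its least nonnegative solution. That solution is first-order definable in the ordered field of reals, and Tarski's decision procedure applies. ∎

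## 4 Computing with multiplicities

This section shows that counts which only increase, and which are seen only through rare random events, suffice for computation. Throughout, $d=25$ and $\ell(x)=(\ln x)/d$.

### 4.1 Ticks and registers

**Definition 2 (Tick programs).** A *tick program* has a finite control and finitely many *colours* $i$, each with a count $m_i\ge1$. Its only access to colour $i$ is the operation *tick $i$*. This reports a *mark* with probability $1/(dm_i+1)$, and in either case increases $m_i$ by one.

Equivalently, each integer $m\ge1$ is marked in advance with probability $1/(dm+1)$, independently for all integers and colours. A tick reveals whether the current count is marked.

**Lemma 2 (Marks).**

1. *For reals $1\le x\le y$, the expected number of marks of a colour in $[x,y)$ differs from $\ell(y)-\ell(x)$ by at most $1$.*
2. *Let $W$ be the number of ticks, starting from count $m$, up to and including the next mark. For $x,y\ge0$,*
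$$\Pr(W\le x)\le x/m,\qquad\Pr\bigl(|\ell(W)-\ell(m)|>y\bigr)\le4\mathrm e^{-y}.$$

*Proof.* The sum of $1/l$ over the integers in $[x,y)$ is within $1$ of $\ln(y/x)$. Also $0\le\frac1{dl}-\frac1{dl+1}\le\frac1{d^2l^2}$. This gives the first item.

The bound on $\Pr(W\le x)$ is a union bound, and it yields $\Pr(W<m\mathrm e^{-dy})\le\mathrm e^{-y}$. If $W>m\mathrm e^{dy}$, then $[m,m\mathrm e^{dy})$ contains no mark. By the first item this has probability at most $\mathrm e^{1-y}$. ∎

**Definition 3 (Registers).** A *register* is a pair of colours $(a,b)$ with $m_b\le m_a$. It has three operations.

- *Write*: tick $a$ until a mark appears.
- *Pull*: tick $a,b,a,b,\dots$ until a mark appears. Return "empty" if the mark belongs to $a$, and "one" if it belongs to $b$.
- *Clear*: tick $a,b,a,b,\dots$ until a mark of $a$ appears, and return nothing.

A *read* pulls until "empty" is returned. Its *value* is the number of ones obtained.

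All these operations preserve $m_b\le m_a$. The stored number is roughly $\ell(m_a)-\ell(m_b)$.

**Lemma 3 (Accuracy of registers).** *There is a constant $C_0$ with the following property. Suppose that a register, with arbitrary initial counts, is cleared, written $n\ge1$ times, and read with value $n'$. Then*
$$\Pr\bigl(|n'-n|>n^{2/3}\bigr)\le C_0n^{-3}.$$

*Proof.* We may assume that $n$ is large. Put $y=n^{2/3}/5$, and call an event *negligible* if its probability is $O(n^{-3})$, uniformly in the initial counts. By Chernoff's inequality, it is negligible that a sum of independent indicators with mean at most $2n$ deviates from its mean by $y/2$ or more.

Let $\alpha_0,\beta_0$ be the initial counts, and suppose that clearing ticks $a$ exactly $W_0$ times. The counts become $\alpha_1=\alpha_0+W_0$ and $\beta_1=\beta_0+W_0-1\ge W_0$. By Lemma 2, outside a negligible event $W_0\ge\alpha_0\mathrm e^{-dy}$, and then
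$$0\le\ell(\alpha_1)-\ell(\beta_1)\le y+1.$$

After the writes, $a$ has a count $\alpha_2$ such that $[\alpha_1,\alpha_2)$ contains exactly $n$ marks. Outside a negligible event, $[\alpha_1,\alpha_1\mathrm e^{d(n-y)})$ contains fewer than $n$ marks and $[\alpha_1,\alpha_1\mathrm e^{d(n+y)})$ contains more than $n$. Then
$$|\ell(\alpha_2)-\ell(\alpha_1)-n|\le y.$$

Suppose that the read ticks $a$ exactly $W_2$ times. Outside a negligible event $|\ell(W_2)-\ell(\alpha_2)|\le y$, so
$$n-2y\le\ell(W_2)-\ell(\beta_1)\le n+3y+1.$$

The value $n'$ is the number of marks of $b$ in $[\beta_1,\beta_1+W_2-1)$. The endpoints are independent of the marks of $b$, and the right endpoint lies between $W_2$ and $2W_2$. Thus the conditional mean of $n'$ is within $3y+3$ of $n$. Outside one more negligible event, $|n'-n|\le4y+3\le n^{2/3}$. ∎

A read with $|n'-n|>n^{2/3}$ is called *faulty*. From its clearing until its reading, a register gives no information to the control. So $n$ is determined by the history before the clearing together with the marks of the other colours. Lemma 3 holds conditionally on these data, and we use it in that form.

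### 4.2 Simulation of counter machines

Let $M$ have $\kappa$ counters. Let $D$ be a sufficiently large integer, depending only on $\kappa$. From now on, $C$ denotes constants that depend only on $\kappa$ and may change between occurrences.

**Definition 4 (Simulation).** The routine $\mathrm{Sim}(M,N)$ uses registers $X,X'$ and two banks $R_0,\dots,R_\kappa$ and $R'_0,\dots,R'_\kappa$.

*Inflation.* Clear $X$ and write to it $D$ times. Then perform $N$ *inflation steps*. In each, clear $X'$, read $X$ while writing four times to $X'$ for every one obtained, write $D$ more times to $X'$, and exchange the roles of $X$ and $X'$.

*Initialization.* Clear $R_0,\dots,R_\kappa$. Read $X$, writing once to every $R_i$ for every one obtained. Record the initial state of $M$, and record all counters as zero.

*Machine steps.* If the recorded state is final, report it and end. Otherwise, if $R_0$ has received fewer than $D$ writes since it was cleared, report *exhaustion* and end. Otherwise perform the transition of $M$ prescribed by the recorded information. Let $\gamma_i\in\{-1,0,1\}$ be the change to counter $i$, and put $\gamma_0=0$.

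Clear the other bank. Read each $R_i$ and, if its value is $n'_i$, write to $R'_i$ exactly
$$k_i=\lfloor2^{\gamma_i}n'_i/4\rfloor$$
times. Record counter $i\ge1$ as nonzero iff $\lfloor k_i/3\rfloor>\lfloor k_0/2\rfloor$. Exchange the banks and repeat.

A finite control suffices for the machine steps. It writes once for every 2, 4 or 8 ones pulled. It works in cycles, attempting two writes to $R'_0$ and three to each other $R'_i$, and notes which reads end in a later cycle than that of $R_0$. The number $N$ is not stored: the surrounding program will decide when inflation ends.

**Lemma 4 (Correctness of the simulation).** *The following hold for all $M$, all $N$ and all initial counts of the registers.*

1. *With probability at least $0.9$, the routine ends after at most $C6^N$ register operations, and every machine step it performs is correct.*
2. *For every $T$, with probability at least $1-C16^T8^{-N}$, it performs the first $T$ steps of $M$ correctly before any exhaustion (all steps, if $M$ halts sooner).*

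*Proof.* Let $n_j$ be the number of writes in $X$ after $j$ inflation steps. Then $n_0=D$, and $n_j\ge D$ always. If the read of $n_j$ is not faulty, its value lies in $[\frac34n_j,\frac54n_j]$, so $3n_j\le n_{j+1}\le6n_j$. For large $D$, Lemma 3 gives
$$\mathbb E[n_{j+1}^{-2}\mid n_j]\le\tfrac19n_j^{-2}+C_0n_j^{-3}\le\tfrac18n_j^{-2},$$
and hence
$$\mathbb E[n_N^{-2}]\le8^{-N}.\tag{2}$$

Let $v$ be the value read during initialization. Let $k_i(t)$ be the number of writes in $R_i$ after $t$ machine steps. Let $c_i(t)$ be the true value of counter $i$ after $t$ steps of $M$, with $c_0(t)=0$. We claim that if no read in the first $t$ machine steps is faulty, then those steps are correct and
$$0.9\le\frac{k_i(t)}{v\,4^{-t}\,2^{c_i(t)}}\le1.1\qquad(0\le i\le\kappa).\tag{3}$$

For $t=0$ the quotient is $1$. Assume the claim up to $t$, and suppose that another step is performed, so that $k_0(t)\ge D$. By (3), the ratio $k_i(t)/k_0(t)$ is at most $11/9$ if $c_i(t)=0$, and at least $18/11$ otherwise. These bounds lie on opposite sides of $3/2$. For large $D$ the recorded information is therefore right, and the step is correct.

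By (3) again, $k_i(s)\ge4^{t-s}D/2$ for $s\le t$. A non-faulty read of $k_i(s)$, followed by rounding, multiplies the quotient in (3) by a factor $1+\eta_s$ with $|\eta_s|\le9k_i(s)^{-1/3}$. For large $D$ we get $\sum_{s\le t}|\eta_s|\le0.05$. This proves (3) for $t+1$, and the claim follows.

For the first item, sum over the possible positions of the first fault. The probability of any fault is at most
$$\sum_{j\ge0}C_0(3^jD)^{-3}+(\kappa+1)\sum_{j\ge0}C_0(4^jD/2)^{-3}\le0.1.$$
In the second sum we have conditioned on $v$ and counted steps backwards from the last $t$ with $1.1\,v4^{-t}\ge D$. Without faults, (3) shows that the routine ends. Moreover $n_j\le6^jD$, and $k_i(t)\le1.1\,v2^{-t}$ because $c_i(t)\le t$. So the number of operations is at most $C6^N$.

For the second item, condition on $n_N=n$, and suppose first that $n\ge4^{T+1}D$. Until a fault occurs, $v\ge3n/4$ and $k_i(t)\ge n4^{-t}/2\ge D$ for $t\le T$. Failure therefore requires a fault. By Lemma 3 this has probability at most
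$$C_0n^{-2}+(\kappa+1)\sum_{t<T}C_0(n4^{-t}/2)^{-2}\le C16^Tn^{-2}.$$
For $n<4^{T+1}D$ the last bound is at least $1$, once $C$ is large enough. Now apply (2). ∎

The proof is unaffected by ticks of further colours that do not alter the sequence of register operations. It also applies if the transitions of $M$ depend on coins that are independent of the marks, since their outcomes can be fixed in advance.

## 5 Undecidability at rank three

### 5.1 Branching programs as sequents

We extend tick programs by three instructions, called *fork*, *toll* and *stop*. A program has only one toll instruction, and all counts start at $1$.

Every instruction label $q$ is an atom, and every tick label $q$ has a companion atom $\hat q$. For a colour $i$, let $\vec t_i$ be a list containing $d$ copies of $\hat q$ for every label $q$ that ticks $i$. The sequent of the program has the initial label as its goal, and the following hypotheses.

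| Instruction at $q$ | Hypotheses |
|---|---|
| tick $i$; go to $q_1$ on a mark, otherwise to $q_0$ | $q$; $\ (\vec t_i\supset q_0)\supset(\vec t_i\supset q_0)\supset\hat q\supset\hat q\supset q$; $\ (\vec t_i\supset q_1)\supset\hat q$; $\ d-1$ copies of $\hat q$ |
| fork into $q_1,\dots,q_r$ | $q_1\supset\cdots\supset q_r\supset q$ |
| toll; go to $q'$ | $q$; $\ (q\supset q')\supset q$ |
| stop | $q$ |

This sequent has rank 3. Every atom is the target of some hypothesis, so no sum is empty. Every atom is the target of at most one non-atomic hypothesis. Always selecting that hypothesis, when it exists, gives a finitely branching tree $\mathcal T$ of atomic goals.

The paths of $\mathcal T$ are the executions of the program, with a mark represented by passage through a vertex $\hat q$. Each vertex thus has counts $m_i$, and its context contains $dm_i-1$ copies of each companion atom of colour $i$.

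Call a vertex *open* if random search would select its non-atomic hypothesis. Vertices are open independently, with these probabilities:

- $1/2$ at a tick vertex;
- $1/(dm_i)$ at a companion vertex of colour $i$;
- $1$ at a fork, and $0$ at a stop;
- $1/(u+1)$ at the $u$-th toll on a path.

By König's lemma, the search fails exactly when there is an infinite open path from the root. Write $P(x)$ for the probability that $x$ is *reached*, meaning that all its proper ancestors are open.

### 5.2 The sequent of a machine

Let $M$ be a two-counter machine. Its simulation uses eight registers, hence 16 colours. We add a *clock* colour $z$ and eight *idle* colours, so that there are exactly $d=25$ colours.

**Definition 5.** The sequent $\sigma_M$ is that of the program which repeats the following *attempt*.

1. *Levelling.* Tick $z$. On a mark, proceed to item 2. Otherwise tick every other colour once, ignoring the results, and repeat. In each register, $a$ is ticked before $b$.
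2. Begin the simulation of $M$. Before each possible inflation step, tick $z$ until a mark appears, and then fork into eight. Seven branches perform the inflation step and return to this point. The eighth ends inflation and runs the rest of the simulation.
3. If the simulation reports a final state, stop. If it reports exhaustion, pass the toll and begin a new attempt.

Outside levelling, every tick of a colour other than $z$ is preceded by a tick of $z$ whose result is ignored.

At every vertex, $m_i\le m_z$ for all $i$, and $m_b\le m_a$ in all registers. Forks occur only immediately after marks of $z$.

The forks reward an attempt with $N$ inflation steps by a factor $7^N$, while the tolls become ever more severe. If $M$ does not halt, larger and larger $N$ can pay the tolls. If $M$ halts, attempts with large $N$ almost always discover this and stop.

To make this precise, give a vertex $x$ with counts $m_i$ the weight
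$$H(x)=\prod_i\ \prod_{l=1}^{m_i-1}\frac{dl}{dl+1}.$$
Taking logarithms shows that
$$C^{-1}\prod_i m_i^{-1/d}\le H(x)\le C\prod_i m_i^{-1/d}.\tag{4}$$

Let $v$ be a vertex at which attempt number $u$ begins, and let $N\ge0$. Define a random walk $\nu_{v,N}$ down from $v$ as follows.

- At a tick of colour $i$, it declares a mark with probability $1/(dm_i+1)$. It then chooses uniformly between the two children corresponding to the outcome.
- At its first $N$ forks, it chooses uniformly among the seven inflating branches. At the next fork, it takes the eighth.
- It ends at a stop or at the beginning of the next attempt.

This walk executes $\mathrm{Sim}(M,N)$ with the probabilities of Section 4. Write $\nu_{v,N}(x)$ for the probability that it visits $x$.

**Lemma 5 (Change of measure).** *Let $x$ be a vertex, other than a companion vertex, that the walk can visit after $j$ inflating choices. Then*
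$$\nu_{v,N}(x)=\frac{P(x)H(x)}{P(v)H(v)}\;7^{-j}\,\theta,$$
*where $\theta=u+1$ if $x$ begins the next attempt, and $\theta=1$ otherwise.*

*Proof.* Consider a tick at count $m$. An unmarked move has walk probability $\frac12\cdot\frac{dm}{dm+1}$ and multiplies $P$ by $\frac12$. A marked move, including the passage through the companion vertex, has walk probability $\frac12\cdot\frac1{dm+1}$ and multiplies $P$ by $\frac12\cdot\frac1{dm}$. In both cases the ratio is $\frac{dm}{dm+1}$, which is the factor by which $H$ changes. An inflating choice contributes the ratio $1/7$, and the toll contributes $u+1$. ∎

### 5.3 Extinction when the machine halts

We need a version of Kolmogorov's estimate for critical branching that does not depend on the simulation being correct.

**Lemma 6 (Critical bound).** *Let $v$ be a tick vertex with counts $m_i$. Prune the tree below $v$ by forbidding some, possibly none, of the program's transitions. Suppose that in the pruned tree each marked move of colour $i$ leads to at most $w_i$ next tick vertices, where $0\le w_i\le8$. Then, for every integer $L\ge1$, the probability of an infinite open path from $v$ in the pruned tree is at most*
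$$\frac CL\prod_i(1+L/m_i)^{w_i/d}.$$

*Proof.* Put $\varphi(s)=s-s^2/2$ on $[0,1]$, and $\varphi(s)=1/2$ for $s\ge1$. This function is concave and nondecreasing, with $\varphi(0)=0$. Hence $\varphi(gs)\le g\varphi(s)$ for $g\ge1$. Define $s_0=1$ and $s_{j+1}=\varphi(s_j)$. Since $1/s_{j+1}\ge1/s_j+1/2$, we have $s_L\le2/L$.

For counts $m'$ with $m_i\le m'_i\le m_i+L$, put
$$G(m')=\prod_i\ \prod_{l=m'_i}^{m_i+L-1}\Bigl(1+\frac{w_i}{dl}\Bigr)\ge1.$$
Count generations by tick vertices. Let $x$ be a tick vertex $L-j$ generations below $v$, with counts $m'$. We claim that, given that $x$ is reached, the probability of reaching a tick vertex $j$ generations below $x$ is at most $s_jG(m')$.

This is trivial for $j=0$. For the step from $j$ to $j+1$, let $x$ tick colour $i$, and let $m''$ be the counts after this tick. The children of $x$ form two independent identical pairs, each consisting of an unmarked child and a companion vertex. An unmarked move leads to at most one next tick vertex. By a union bound, each pair reaches the required generation with probability at most
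$$\Bigl(1+\frac{w_i}{dm'_i}\Bigr)s_jG(m'')=s_jG(m').$$
If the actual probability for one pair is $s$, that for $x$ is $\frac12(1-(1-s)^2)=\varphi(s)$. This is at most $\varphi(s_jG(m'))\le s_{j+1}G(m')$, which proves the claim.

Take $j=L$, and use $\sum_{l=m}^{m+L-1}1/l\le1+\ln(1+L/m)$. ∎

**Lemma 7 (Extinction).** *If $M$ halts, then $\pi(\sigma_M)=1$.*

*Proof.* Consider first an infinite path with only finitely many attempts. From some tick vertex on, it either stays within one levelling or never enters levelling.

In the first case it sees no marks of $z$. Lemma 6 applies with $w_z=0$, and $w_i=1$ for the other 24 colours. In the second case it never ticks an idle colour. Lemma 6 applies with $w_z=8$, with $w_i=1$ for the 16 register colours, and with $w_i=0$ for the idle ones. In both cases $\sum_i w_i=24<d$, so the bound tends to $0$ as $L\to\infty$. As there are countably many vertices, almost surely no such path is open.

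Next apply Lemma 6 without pruning, taking $w_z=8$, all other $w_i=1$, and $L=m_z$. Since $m_i\le m_z$, the probability of an infinite open path from any tick vertex $v$ is at most
$$\frac C{m_z}\prod_{i\ne z}(m_z/m_i)^{1/d}=C\prod_i m_i^{-1/d}\le C\,H(v),\tag{5}$$
where the last step uses (4) and enlarges the constant.

Let $M$ halt in $T$ steps, and let $\mathcal A_u$ be the set of vertices that begin attempt $u$. Fix $v\in\mathcal A_u$. By Lemma 4(2), the walk $\nu_{v,N}$ reaches the next attempt with probability at most $C16^T8^{-N}$. Lemma 5 therefore gives
$$\sum_{\substack{x\in\mathcal A_{u+1}\\x\text{ below }v}}P(x)H(x)\le\frac{P(v)H(v)}{u+1}\sum_{N\ge0}7^N\,C16^T8^{-N}=\frac{C_M}{u+1}\,P(v)H(v),$$
with a finite $C_M$ that depends only on $M$. At the root $P=H=1$, so
$$\sum_{v\in\mathcal A_u}P(v)H(v)\le C_M^{u-1}/u!.$$

A path with infinitely many attempts meets every $\mathcal A_u$. By (5), the probability that some such path is open is at most $C\,C_M^{u-1}/u!$ for every $u$. Hence it is $0$. ∎

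### 5.4 Survival when the machine does not halt

**Lemma 8 (Survival).** *There is a rational $\delta>0$ such that $\pi(\sigma_M)\le1-\delta$ for every two-counter machine $M$ that does not halt.*

*Proof.* We construct a probability measure on infinite paths of $\mathcal T$ and apply the second moment method.

*Good attempts.* Consider a walk $\nu_{v,N}$, and let $\zeta$ be the clock count at $v$. Call the walk *good* if:

1. it reaches the next attempt after at most $C6^N$ register operations;
2. its levelling ticks $z$ at least $\zeta/10$ times;
3. its final clock count is at most $\zeta\exp(K6^N)$, for a constant $K$ chosen below.

Since $M$ does not halt, the first condition fails with probability at most $0.1$, by Lemma 4(1). The second fails with probability at most $0.1$, by Lemma 2.

For the third, the attempt is a sequence of loops: register operations, the levelling, and the waits before forks. Each loop ends no later than the next mark of one specified colour, whose count is at most that of the clock. Each iteration ticks that colour once and the clock at most twice. By Lemma 2, the conditional expectation of the increase of $\ln m_z$ during a loop is bounded by an absolute constant.

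Under the first condition there are at most $C6^N$ loops. Apply Markov's inequality to the total increase during the first $C6^N$ loops. This gives $K$, independent of $M$, $v$ and $N$, such that the probability that the first condition holds and the third fails is at most $0.1$. So the walk is good with probability at least $1/2$.

*The measure.* Let $N(u)$ be the least $N$ with $7^N\ge4(u+1)$. Then
$$6^{N(u)}=O(u^{\ln6/\ln7})=o(u).$$
Start at the root. In attempt $u$, beginning at $v$, follow $\nu_{v,N(u)}$ conditioned on being good. This defines a probability measure $\mu$ on infinite paths. Write $\mu(x)$ for the probability of visiting $x$.

Each conditioning multiplies probabilities by at most $2$. By Lemma 5, a tick or fork vertex $x$ in attempt $u$ satisfies
$$\frac{\mu(x)}{P(x)}\le2^uH(x)\prod_{j<u}(j+1)7^{-N(j)}\le4\cdot2^{-u}H(x).\tag{6}$$

Fix a path $\xi$ all of whose attempts are good. Let $\zeta_u$ be its clock count at the beginning of attempt $u$, and put $\zeta_0=1$. During attempt $u$ all counts are at least $\zeta_{u-1}/10$: for $u\ge2$ this is ensured by the preceding levelling. By (4), $H\le C/\zeta_{u-1}$ there. The attempt has at most $C\zeta_{u+1}$ tick and fork vertices. By the third condition,
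$$\zeta_{u+1}/\zeta_{u-1}\le\exp(2K6^{N(u)}).$$
Summing (6) over the tick and fork vertices of $\xi$ gives
$$\sum_{x\in\xi}\frac{\mu(x)}{P(x)}\le C\sum_{u\ge1}2^{-u}\exp(2K6^{N(u)})=:E<\infty.$$
The constant $E$ does not depend on $M$. Integrating over $\xi$, we obtain $\sum_x\mu(x)^2/P(x)\le E$, where $x$ ranges over all tick and fork vertices.

*The second moment.* Let $V_n$ be the set of tick vertices of generation $n$, and put
$$Z_n=\sum_{v\in V_n}\frac{\mu(v)}{P(v)}\,\mathbf 1[v\text{ is reached}].$$
Then $\mathbb EZ_n=1$. For $v,v'\in V_n$, the last vertex $x$ common to their paths is a tick or fork vertex. It is open with probability at least $1/2$, so $v$ and $v'$ are both reached with probability at most $2P(v)P(v')/P(x)$. Hence
$$\mathbb EZ_n^2\le2\sum_x\mu(x)^2/P(x)\le2E.$$
By the Cauchy–Schwarz inequality, $\Pr(Z_n>0)\ge1/(2E)$ for all $n$. The search is therefore infinite with probability at least $1/(2E)$. Take any positive rational $\delta\le1/(2E)$. ∎

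**Theorem 2 (Inapproximability at rank 3).** *From a two-counter machine $M$ and a rational $0<\varepsilon<1$ one can compute a provable sequent $\sigma$ of rank 3 such that*
$$\pi(\sigma)=1\ \text{ if }M\text{ halts},\qquad\pi(\sigma)\le\varepsilon\ \text{ otherwise}.$$
*Consequently, at rank 3, almost-sure success is undecidable, and for no fixed $\eta<1/2$ can an algorithm approximate $\pi$ within $\eta$.*

*Proof.* Choose $r$ with $(1-\delta)^r\le\varepsilon$. Prefix the program of $\sigma_M$ with a fork into $r$ copies of its initial label. The resulting sequent has success probability $\pi(\sigma_M)^r$. It is provable, because the old initial label is a tick label and hence a hypothesis. Apply Lemmas 7 and 8. For the last assertion, take $\varepsilon<1-2\eta$. ∎

## 6 Universality at rank four

### 6.1 Urn programs as sequents

An *urn program* has a finite control and a positive number of balls of each of finitely many colours. Its instructions are the following.

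- *Draw*: choose uniformly among the balls of two specified colours, without removing the ball, and jump according to its colour.
- *Add*: add one ball of a specified colour and continue.
- *Halt*.

Again we take labels as atoms, with the initial label as the goal. Suppose that a draw at $q$ jumps to $q_0$ on colour $i$ and to $q_1$ on colour $j$. We *associate* $q_0\supset q$ with $i$, and $q_1\supset q$ with $j$. Each of these formulas is declared once for each initial ball of its colour.

If $q$ adds a ball of colour $i$ and continues at $q'$, we declare $(\vec F\supset q')\supset q$, where $\vec F$ lists the formulas associated with $i$. If $q$ halts, we declare $q$.

This sequent has rank at most 4. Random search follows the program step by step, with the numbers of copies equal to the numbers of balls. So its success probability is the halting probability of the program. Increasing the initial numbers of balls gives an inessential extension.

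Reserve one colour that always has a single ball. Drawing against it, a colour with $k-1$ balls supplies a coin with success probability $1/k$. Repeated tosses supply any fixed power of $1/k$. A colour with $dm$ balls, to which $d$ balls are added after each draw, implements a tick. Section 4 is therefore available to urn programs.

We also use a *Pólya coin*. It has two colours, initially with one ball each, and after every draw a ball of the drawn colour is added. A given sequence of $s$ successes and $f$ failures has probability
$$\frac{s!\,f!}{(s+f+1)!}=\int_0^1y^s(1-y)^f\,dy.$$
We may therefore regard its tosses as independent with success probability $U$, where $U$ is uniform on $[0,1]$ and is chosen once. The value of $U$ is a memory that no simulation error can corrupt.

### 6.2 A universal sequent

Fix $n\ge3$. Our program works in rounds $J=n,n+1,\dots$. It has an *input coin* with probability $1/n$, a Pólya coin, and a coin with probability $1/J$. Only the initial numbers of balls for the first and last of these depend on $n$.

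**Definition 6.** The counter machine $\mathcal U$, which has access to these coins, proceeds as follows.

1. It repeatedly tosses the input coin and the Pólya coin, stopping after each repetition with probability $J^{-14}$. Let $Q$ be the number of repetitions, and let $Q_1,Q_2$ be the respective numbers of successes.
2. It rejects if $Q_1=0$. Otherwise it computes the integer $e$ nearest to $Q/Q_1$.
3. For $i=0,1,2,\dots$, it computes $r_{e,i}$ and accepts if $r_{e,i}>Q_2/Q+Q^{-1/4}$.

A machine with sufficiently many counters can add, multiply, divide and compare in time polynomial in the values. So there is an absolute integer $b$ such that, for fixed $e$ and $i$, the work up to the $i$-th comparison takes $O(Q^b)$ steps. Put $c=16b+1$.

**Definition 7.** The sequent $\sigma_n$ is that of the urn program whose round $J$ runs the simulation of $\mathcal U$ with the following provisions.

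- Before each possible inflation step, inflation ends with probability $J^{-(c+4)}$.
- Before each machine step, the simulation is abandoned with probability $J^{-c}$.
- If the simulation reports acceptance, the program halts. If it ends in any other way, a ball is added to pass from $J$ to $J+1$, and the next round begins.

These sequents have rank 4 and, with consistent variable names, $\sigma_3\le\sigma_4\le\cdots$. Every round ends almost surely, even after faults. Indeed, it has finitely many inflation and machine steps, and every register operation and every read ends almost surely.

Put $\tau_J=J^{c+2}$ and $\theta_J=r_{n,\tau_J}$, so that $\theta_J\le\rho_n$.

**Lemma 9 (Behaviour of a round).** *There is a constant $C_1$, independent of $n$, such that:*

1. *for all $J\ge n$, $\ \Pr(\text{the program halts in round }J\text{ and }U\ge\theta_J)\le C_1J^{-2}$;*
2. *on the event $U<\rho_n$, the program halts almost surely.*

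*Proof.* Condition on $U$ and on the history before round $J$. Supply the round with fresh sequences of tosses, and let $Q,Q_1,Q_2$ refer to the true computation of $\mathcal U$ on these sequences. Consider three events.

(A) $J^{12}\le Q\le J^{16}$, and both $|Q_1/Q-1/n|$ and $|Q_2/Q-U|$ are at most $Q^{-1/4}$.

(B) The abandoning coin succeeds within its first $\tau_J$ tosses.

(C) Unless it is abandoned sooner, the simulation correctly performs the first $\tau_J$ steps of $\mathcal U$, or all of them if there are fewer.

Each fails with probability $O(J^{-2})$, uniformly in the conditioning. For (A), the variable $Q$ is geometric with mean $J^{14}$, and Chebyshev's inequality applies given $Q$. For (B), use Markov's inequality. For (C), the number $N$ of inflation steps satisfies $\Pr(N<2\tau_J)\le2J^{-2}$. When $N\ge2\tau_J$, Lemma 4(2) bounds the failure probability by $C4^{-\tau_J}$.

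On (A) we have $|Q_1/Q-1/n|\le n^{-3}$. Hence $|Q/Q_1-n|\le n/(n^2-1)<1/2$, so $e=n$. If all three events hold and the round accepts, it does so at an index $i\le\tau_J$, and
$$U\le Q_2/Q+Q^{-1/4}<r_{n,i}\le\theta_J.$$
This proves the first item.

If $U<\rho_n$, choose $i$ with $r_{n,i}>U$. For all large $J$, event (A) implies that the true computation accepts by index $i$, within $O(J^{16b})$ steps. The probability of abandonment during these steps is $O(1/J)$. By (C), the conditional probability of halting in round $J$ tends to $1$. This proves the second item. ∎

Wrong acceptances make $\pi(\sigma_n)$ differ from $\rho_n$. Their effect, however, can be computed.

**Lemma 10 (Computable distortion).** *For $n\ge3$ there are continuous nondecreasing functions $g_n:[0,1]\to[0,1]$, computable uniformly in $n$, such that*
$$g_n(0)\le\frac{C_1}{n-1},\qquad g_n(1)=1,\qquad\pi(\sigma_n)=g_n(\rho_n).$$

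*Proof.* Let $F$ be the event that the program halts in some round $J$ with $U\ge\theta_J$. Define
$$g_n(x)=\Pr(U<x\text{ or }F)=x+\sum_{J\ge n}\Pr\bigl(\text{halting in round }J,\ U\ge\max(x,\theta_J)\bigr).$$
This function is nondecreasing and 1-Lipschitz, and $g_n(1)=1$. Lemma 9(1) gives the bound at $0$. Since $\theta_J\le\rho_n$, Lemma 9(2) shows that the halting event is $\{U<\rho_n\}\cup F$, up to a null set. Hence $\pi(\sigma_n)=g_n(\rho_n)$.

It remains to compute $g_n(x)$ for rational $x$. Lemma 9(1) bounds the tail of the series effectively, so it suffices to compute each term. Enumerate the finite runs that either halt by round $J$ or end upon completing that round. Their probabilities are rational, and they sum to $1$ because every round ends almost surely. We can therefore find finitely many of them that cover all but any prescribed probability.

For rational $y_0$, the joint probability of one such run and $U\ge y_0$ is a computable rational multiple of $\int_{y_0}^1y^s(1-y)^f\,dy$. Here $s$ and $f$ count the outcomes of the Pólya coin in the run. This computes the term to any precision. ∎

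**Theorem 3 (Universality of decontraction).** *The sequents $\sigma_n$, $n\ge3$, are inessential extensions of the single rank-4 sequent $\sigma_3$, and*
$$\{\pi(\sigma_n)\mid n\ge3\}=\{\rho\in(0,1]\mid\rho\text{ is left-c.e.}\}.$$
*Given $e$ and a rational $a$ with $0<a\le\rho_e$, one can compute $n$ such that $\pi(\sigma_n)=\rho_e$.*

*Proof.* By Lemma 10, the set
$$\{x\in\mathbb Q\cap[0,1]\mid g_n(x)<\rho_e\}$$
is c.e., uniformly in $e$ and $n\ge3$. Let $f(n)$ be an index for it, with arbitrary values for $n<3$. The recursion theorem yields $n\ge3$ with $C_1/(n-1)<a$ and $\rho_n=\rho_{f(n)}$.

The displayed set then contains $0$, and its supremum is $\rho_n$. Continuity gives $g_n(\rho_n)\le\rho_e$. If $\rho_n<1$, then $g_n(x)\ge\rho_e$ for all rationals $x\in(\rho_n,1]$, so $g_n(\rho_n)\ge\rho_e$. If $\rho_n=1$, the same inequality follows from $g_n(1)=1$. Thus $\pi(\sigma_n)=g_n(\rho_n)=\rho_e$.

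In particular, some $\sigma_n$ is provable. Then all of them are, since provability does not depend on multiplicities. By Lemma 1, every $\pi(\sigma_n)$ is positive and left-c.e. ∎

**Corollary 1.** *The success probabilities of implicational formulas are exactly the left-c.e. reals in $[0,1]$, and all of them occur at rank 4. Deciding $\pi(\sigma)=1$ is $\Pi^0_2$-complete, even for inessential extensions of $\sigma_3$.*

*Proof.* The first statement follows from Lemma 1 and Theorem 3. For the value $0$, replace the goal of $\sigma_3$ by a fresh atom.

By Lemma 1, the condition $\forall k\,(\pi(\sigma)>1-2^{-k})$ is $\Pi^0_2$. For hardness, associate with a c.e. set $Y$ the left-c.e. real $1-2^{-1-|Y|}$, read as $1$ when $Y$ is infinite. Theorem 3, with $a=1/2$, reduces infinity of $Y$ to almost-sure success. Infinity of c.e. sets is $\Pi^0_2$-complete [5]. ∎

## 7 Final remarks

**Contribution.** We have located the rank at which the success probability of random proof search can no longer be computed, and we have determined its possible values. The results mark a limit of analysis through finitary representations. No algorithm on the finitary forests of [1], syntax-directed or not, can approximate this probability, even at rank 3. By Theorem 1, the obstacle disappears when multiplicities are ignored. The solution spaces in Theorems 2 and 3 contain no empty sum, so backtracking on failure would not alter either theorem.

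**Related work.** Provability in implicational logic is PSPACE-complete [6], and so is the existence of infinitely many normal proofs [7]. Counting procedures go back to Ben-Yelles (see [8]) and were developed further in [9, 2]. The polynomial equations of David and Zaionc [9] are a counting analogue of those in Theorem 1. That theorem is an application of the theory of branching processes [10, 11]. Random type-directed generation of lambda-terms is used in compiler testing [12], with weights and size bounds. Definition 1 is an unweighted and unbounded version for normal forms.

For Turing-complete probabilistic languages, almost-sure termination is $\Pi^0_2$-complete [13], and every left-c.e. real in $[0,1]$ can be a termination probability [14, Appendix B]. The closest earlier results concern models whose nondeterministic reachability problem is decidable. Kobayashi, Dal Lago and Grellois [15] prove almost-sure termination undecidable for order-2 probabilistic recursion schemes, using Hilbert's tenth problem. Finkel, Haddad and Ye [16] prove decisiveness undecidable for probabilistic Petri nets with polynomial weights. The former model evaluates recursive functions with functional parameters, and the latter can remove tokens. Proof search has neither mechanism.

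Several of our tools are borrowed. Coding counters in exponents goes back to Minsky [4]. Simulating a machine in a stochastic system with a summable sequence of errors is an idea used for chemical reaction networks [17]. Lemma 5 is a change of measure along a distinguished path, in the tradition of [18]. Lemma 6 adapts Kolmogorov's estimate [10]. The last part of Lemma 8 is the second moment argument of Lyons [19]. The representation of Pólya's urn as a mixture of independent tosses is classical.

**Only seemingly related work.** Studies of the density of provable formulas [20] choose the *formula* at random. Boltzmann samplers for typed terms [21] weight finite terms by their size. Here the formula is fixed, and the distribution comes from the local choices of the search, so it can give positive mass to infinite solutions.

**Future work.** Theorem 2 excludes a uniform algorithm at rank 3. It does not exhibit an individual rank-3 sequent with an uncomputable success probability, and we do not know whether there is one. Nor do we know whether almost-sure success is $\Pi^0_2$-hard at that rank. Theorem 3 uses a fixed but large number of atoms. In view of the monatomic theorem and its generalization in [1], it would be interesting to find the least number that suffices, and to decide whether $\pi$ is computable for formulas with one atom.
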